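# The Price of a Common Population: Minimax Limits for Contamination-Free Comparisons of Many Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Overlap weighting and trimming compare several treatments on a population chosen for statistical convenience. We ask how accurately any procedure can do this, and score an estimate by its distance to the nearest effect vector of *some* common population. For every fixed design and any number of arms, a convex program gives the minimax error within a factor of 27, provided the outcome classes are convex, symmetric and closed under absolute values.

We then take $K+1$ arms, $d$ covariates with bounded densities, overlap on a set of positive mass, and $\beta$-Hölder outcome regressions. If $N=n/(K+1)\to\infty$, the design-conditional minimax error is $N^{-\rho_K+o_P(1)}$, where

$$\rho_K=\min\Big\{\frac12,\ \frac{\gamma+K\beta}{2\gamma+Kd}\Big\},\qquad \gamma=\min(\beta,1).$$

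When $\beta<d/2$, every additional arm slows the rate. With unknown, nonsmooth propensities, the same exponent governs the unconditional risk if $\beta\le2$, $\beta\ge d/2$, $K=1$ or $K\to\infty$. In the remaining case it lies between $\rho_K$ and $\rho_{\lceil K/2\rceil}$. We also find the exponent for a continuous dose.

JEL Codes: C14, C21, C44

Keywords: contamination bias, multi-arm causal inference, continuous treatment, weak overlap, target population, minimax rate

## 1 Introduction

A study with several treatments is usually meant to compare them. Goldsmith-Pinkham, Hull and Kolesár (2024) (GPHK) show that a regression on treatment dummies can fail at this, because each coefficient absorbs the effects of other arms. Averaging all arms over one population removes the problem. That population need not be the full sample. Çetin (2025) selects it by data-driven trimming, estimates the resulting generalized overlap average treatment effect (GOATE) by debiased machine learning, and argues that the number of arms must be $o(n^{1/4})$. Behind that proposal lies a question that no analysis of a single estimand can answer: if the analyst may choose any population at all, how well can the treatments be compared?

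Earlier work answers parts of this question. Crump et al. (2009), Li and Li (2019) and GPHK find the weights that minimize a variance bound. McClean et al. (2024) show that comparable parameters are identified only if some units can receive every arm. For a given scalar estimand, Donoho (1994) and Armstrong and Kolesár (2021) characterize the finite-sample minimax risk. Kallus and Santacatterina (2019) optimize the population and the balancing weights jointly for a binary treatment. Kramer, Kennedy and Opper (2026) give minimax bounds for many treatments on a fixed population.

A second literature gains precision at low smoothness from close *pairs* of observations (Robins et al., 2008; Gao and Han, 2020; Zeng et al., 2024). Dobriban et al. (2026) combine close pairs with local polynomial corrections. Aronow and Lopatto (2026) and Hou and Li (2026) prove that such two-scale methods attain the minimax exponent for variance estimation and for binary conditional effects. Our $\rho_1$ is a formal limit of the exponent of Hou and Li, and we do not claim it as new. To our knowledge, none of this work determines the risk with three or more arms and a free population.

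This paper makes four contributions. First, we characterize the finite-sample minimax risk over all estimators and all populations, including populations chosen after seeing the outcomes. For saturated, bounded and Lipschitz outcome classes, the constant does not depend on the design or on the number of arms (Theorem 3.1).

Second, we find the exponent of the design-conditional risk for every smoothness level and every $K=o(n)$, under bounded densities and partial overlap (Theorem 6.1). For $\beta<d/2$, choosing the population improves the full-sample exponent $\beta/d$ by exactly

$$\rho_K-\frac\beta d=\frac{\gamma(d-2\beta)}{d(2\gamma+Kd)}. \tag{1}$$

The hard case is $\beta>1$. An estimator can then extrapolate from arbitrary point configurations, and we must show that none of them beats a tight cluster with one unit from each arm.

Third, we prove an unconditional lower bound for unknown, nonsmooth propensities. It matches in the cases listed in the abstract (Theorem 6.2).

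Fourth, we show that a continuous dose behaves like infinitely many arms, so that the gain (1) disappears (Corollary 6.4).

Section 2 sets up the problem. Section 3 gives the finite-sample theory, and Section 4 relates it to existing estimators. Section 5 describes the estimator. Section 6 derives rates, and Section 7 concludes. Full proofs are in the Appendix.

## 2 Setup and Assumptions

We observe $(Y_i,D_i,W_i)$ for $i=1,\dots,n$, with $D_i\in\{0,\dots,K\}$ and $K\ge1$. Write $m_k(w)=E[Y(k)\mid W=w]$, $m=(m_0,\dots,m_K)$ and $N=n/(K+1)$. The *design* is $\mathbf X=(D_i,W_i)_{i\le n}$.

**Assumption 2.1 (Unconfoundedness and noise).** *$Y_i=m_{D_i}(W_i)+\varepsilon_i$. Given $\mathbf X$, the errors are independent, with mean zero and variance at most one.*

All our lower bounds use standard normal errors.

A *population* is a probability distribution $Q$ on $\{W_1,\dots,W_n\}$, and $Qm=\int m\,dQ$. Only differences between arms matter, so we use the seminorm

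$$\|x\|_\circ^2=\frac{1}{2(K+1)^2}\sum_{j,k}(x_j-x_k)^2=\min_{a\in\mathbb R}\frac1{K+1}\sum_k(x_k-a)^2.$$

Given classes $\mathcal F_k$ for the functions $m_k$, define the loss and the conditional minimax risk by

$$\mathcal L(\hat\theta,m)=\min_Q\|\hat\theta-Qm\|_\circ,\qquad R(\mathbf X)^2=\inf_{\hat\theta}\,\sup\, E\big[\mathcal L(\hat\theta,m)^2\mid\mathbf X\big].$$

The supremum runs over $m_k\in\mathcal F_k$ and over the error laws.

**Remark 2.1 (Scope of the loss).** The minimizing $Q$ may depend on the outcomes and on the true $m$. A lower bound for $\mathcal L$ therefore covers every weighting, trimming and matching rule at once. The lower bounds of Section 6 remain valid when $Q$ ranges over all distributions on the covariate space. Our upper bounds use a reported population that depends only on the design.

The next two assumptions are used only for rates. The Hölder norm $\|g\|_\beta$ adds the supremum norms of the derivatives of order at most $\lceil\beta\rceil-1$ and the Hölder constants, of exponent $\beta-\lceil\beta\rceil+1$, of the highest ones.

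**Assumption 2.2 (Smoothness).** *$W\in[0,1]^d$ and $\mathcal F_k=\{g:\|g\|_\beta\le1\}$, where $\beta>0$.*

**Assumption 2.3 (Partial overlap).** *The observations are i.i.d., and $(D,W)$ has density $f_k(w)/(K+1)$ at $(k,w)$. For fixed constants $0<\underline f<1<\bar f$,*

$$f_k\le\bar f\ \text{ for all }k,\qquad \int\min_k f_k(w)\,dw\ge\underline f.$$

The propensity scores need not be smooth, and they may vanish on much of the covariate space.

## 3 The Common-Population Modulus

Define

$$\omega_k(Q)=\sup\Big\{Qg:\ g\in\mathcal F_k,\ \sum_{i:D_i=k}g(W_i)^2\le1\Big\},\qquad \Omega^2=\min_Q\frac1{K+1}\sum_k\omega_k(Q)^2.$$

Thus $\omega_k(Q)$ is the largest shift in the mean of arm $k$ over $Q$ that the data cannot reliably detect.

**Theorem 3.1 (Finite-sample minimax risk).** *Let Assumption 2.1 hold. Suppose each $\mathcal F_k$, restricted to the sample points, is closed, convex and symmetric about zero. For every design,*

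$$\frac{\Omega}{9\sqrt{K+1}}\le R(\mathbf X)\le\Omega.$$

*If in addition $g\in\mathcal F_k$ implies $|g|\in\mathcal F_k$, then*

$$\Omega/27\le R(\mathbf X)\le\Omega.$$

*Proof Sketch.* Duality produces one perturbation per arm such that no population avoids all of them. We make the perturbations nonnegative and give them random signs. All common-population effect vectors then lie in one unknown orthant, away from the origin. A small estimate misses their magnitude, and a large one misses their signs. See Appendix A.1. □

The extra condition holds for saturated models, bounded functions and Hölder classes with $\beta\le1$.

## 4 Mappings to IA, CW, EW and GOATE

### 4.1 Common weights (CW)

Let $W$ index strata $s$, with $n_{sk}$ observations in arm $k$. Put $h_s=(\sum_k n_{sk}^{-1})^{-1}$, which is zero if an arm is missing.

**Corollary 4.1.** *Under Assumption 2.1, with unrestricted stratum means,*

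$$\Omega^2=\Big\{(K+1)\sum_s h_s\Big\}^{-1}.$$

*If $\sum_sh_s>0$, averaging the cell means with weights $Q_s\propto h_s$ is minimax within a factor of 27 among all estimators.*

*Proof.* Cauchy–Schwarz gives $\omega_k(Q)^2=\sum_sQ_s^2/n_{sk}$. The sum over $k$ is $\sum_sQ_s^2/h_s$, which is minimized at $Q_s\propto h_s$. □

These are the weights of Li and Li (2019), and the CW weights of GPHK when all contrasts count equally. Nonlinear estimators and outcome-dependent populations improve on them by at most a universal constant.

### 4.2 Interacted ATE (IA), GOATE and easiest-to-estimate weights (EW)

IA targets the full sample, and the multi-arm GOATE targets a trimmed population. Both are subject to the lower bounds of Section 6, whatever the threshold or first-stage learner.

EW uses a different population for each pair of arms. Its estimands avoid contamination but need not be the effects on any single population. With fixed $K$, pair-specific populations permit the exponent $\rho_1$. The difference $\rho_1-\rho_K$ is therefore the price of comparability in conditional risk.

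## 5 Estimator & Algorithm

For weights $a=(a_i)_{i:D_i=k}$, let

$$\operatorname{bias}_k(Q,a)=\sup_{g\in\mathcal F_k}\Big|Qg-\sum_{i:D_i=k}a_ig(W_i)\Big|.$$

**Algorithm 1 (Minimax common-population weighting).**

1. Choose $\hat Q$ and $\hat a^0,\dots,\hat a^K$ to minimize the convex function $\sum_k\{\operatorname{bias}_k(Q,a^k)+\|a^k\|_2\}^2$.
2. Set $\hat\theta_k=\sum_{i:D_i=k}\hat a^k_iY_i$.
3. Report $\hat Q$ and the contrasts of $\hat\theta$.

This is a multi-arm version of the joint optimization of Kallus and Santacatterina (2019). It attains the upper bound in Theorem 3.1 and uses no propensity estimate.

**Remark 5.1 (Simultaneous inference).** Suppose the errors are sub-Gaussian with variance proxy one, and let $z=\{2\log(2(K+1)/\alpha)\}^{1/2}$. By a union bound, the intervals

$$\hat\theta_k\pm\{\operatorname{bias}_k(\hat Q,\hat a^k)+z\|\hat a^k\|_2\}$$

cover all $\hat Qm_k$ with probability at least $1-\alpha$, for every design. Their root-mean-square half-length is at most $z\Omega$.

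## 6 Asymptotic Theory & Inference

Throughout, $K=K_n$ is any sequence with $N\to\infty$, and $\rho_K$ and $\gamma$ are as in the abstract.

### 6.1 The conditional rate

**Theorem 6.1 (Minimax exponent).** *Let Assumptions 2.1–2.3 hold. For every $\eta>0$, uniformly over the design laws,*

$$E\,\Omega^2=O(N^{-2\rho_K+\eta}),\qquad P\{R(\mathbf X)\ge N^{-\rho_K-\eta}\}\to1.$$

*Hence $R(\mathbf X)=N^{-\rho_K+o_P(1)}$, and Algorithm 1 attains this rate. If $\beta>d/2$, then $E\,\Omega^2=O(1/N)$ and $R(\mathbf X)\ge cN^{-1/2}$.*

*Proof Sketch.* For the upper bound, place the population on unusually tight clusters that contain every arm, and correct the remaining mismatch with local polynomials.

For the lower bound, we need smooth functions $b_k$ that sum to one, with $b_k$ vanishing at the observations of arm $k$. Lemma A.1 shows that, on a bounded number of random points, such functions exist with norm at most $B$, except with probability about $B^{-dK/\gamma}$. That is the probability of a tight cluster. See Appendices A.3 and A.4. □

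When $\beta>d/2$, the per-arm parametric rate is thus attainable for every $K=o(n)$. When $\beta<d/2$, no choice of population attains it. For example, with $\beta=2$ and $d=10$ the exponents for two, three and four arms are $1/4$, $5/22$ and $7/32$, and they decrease to $1/5$.

The limit $\beta/d$ is the exponent that constrains conditional inference on the full-sample effect (Armstrong and Kolesár, 2021). With a growing number of arms, changing the population cannot improve on it.

### 6.2 The unconditional rate

Conditional risk gives no credit for random assignment. With known propensities, one can do better by averaging over designs. The next result limits that gain when the propensities are unknown. Let $\bar R_n^2=\inf_{\hat\theta}\sup E[\mathcal L(\hat\theta,m)^2]$, with the supremum over all laws satisfying Assumptions 2.1–2.3.

**Theorem 6.2 (Unknown propensities).** *Put $K'=K$ if $\beta\le2$, and $K'=\lceil K/2\rceil$ if $\beta>2$. Then*

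$$N^{-\rho_{K'}-o(1)}\le\bar R_n\le N^{-\rho_K+o(1)}.$$

*In particular, $\bar R_n=N^{-\rho_K+o(1)}$ if $\beta\le2$, $\beta\ge d/2$, $K=1$ or $K\to\infty$. The lower bound persists if every propensity score must lie within any fixed factor, greater than one, of $1/(K+1)$.*

*Proof Sketch.* The unfavorable functions can no longer depend on the realized design. We write them as mixtures of products of one-observation functions (Lemma A.2). A separation argument turns this representation into priors under which the propensities are correlated with the outcome regressions (Lemma A.3). See Appendix A.5. □

**Remark 6.1 (The remaining case).** For $2<\beta<d/2$ and fixed $K\ge2$, we do not determine the unconditional exponent. Also, the covariate densities in this lower bound vanish on a small set, as Assumption 2.3 permits.

The dependence on $K$ also appears for an ordinary scalar parameter.

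**Corollary 6.3 (Homogeneous contrasts).** *Fix $K$ and a vector $c$ with $\sum_kc_k=0$ and no zero entry. In the submodel where $\sum_kc_km_k(w)$ equals a constant $\theta$, Theorems 6.1 and 6.2 hold for the root-mean-square error in estimating $\theta$.*

*Proof.* See Appendix A.6. □

So when $\beta<d/2$, a constant interaction in a $2\times2$ design is polynomially harder to estimate than a constant binary effect, under either risk.

### 6.3 Continuous treatment

Let $D\in[0,1]$ and $\|m\|_\beta\le1$ on $[0,1]^{1+d}$. Assume i.i.d. sampling, the error conditions of Assumption 2.1, and a design density with $f_*(w)\le f(a,w)\le\bar f$ and $\int f_*\ge\underline f$. Now $Qm$ is a dose–response curve, and $\|\cdot\|_\circ$ is the $L_2[0,1]$ norm modulo constants.

**Corollary 6.4 (Continuous dose).** *In this model, the unconditional minimax risk is*

$$n^{-\beta/\max(2\beta+1,\ d+1)+o(1)}.$$

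*The conditional minimax risk has the same exponent in probability, under every admissible design law.*

*Proof.* See Appendix A.6. □

## 7 Conclusion

The freedom to choose a population has a measurable value. In saturated models, harmonic weights capture it up to a universal constant. With continuous covariates and $\beta<d/2$, it improves the conditional exponent by (1). This gain shrinks like $1/K$ and vanishes for a continuous dose.

Under our assumptions, consistent comparison is possible whenever $K=o(n)$. The parametric rate depends on smoothness, and no trimming rule can replace that requirement. Two questions remain open: the case in Remark 6.1, and the unconditional rate when the propensity scores are themselves smooth.

## Appendix A: Proofs of Main and Auxiliary Results

### A.1 Proof of Theorem 3.1

**Step 1. Upper bound.** The function $\omega_k$ is the support function of the set $\mathcal A_k$ obtained by intersecting $\mathcal F_k$ with the cylinder $\sum_{D_i=k}g(W_i)^2\le1$. Both sets contain zero in their relative interiors. The support function of their intersection is therefore the attained infimal convolution of their support functions (Rockafellar, 1970, Corollary 16.4.1):

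$$\omega_k(Q)=\min_a\{\operatorname{bias}_k(Q,a)+\|a\|_2\}. \tag{A.1}$$

Hence Algorithm 1 has $E[(\hat\theta_k-\hat Qm_k)^2\mid\mathbf X]\le\omega_k(\hat Q)^2$, and $R\le\Omega$.

**Step 2. Perturbations.** We may assume the classes are bounded. Indeed, imposing $|g|\le M$ gives continuous moduli that increase to $\omega_k$ as $M\to\infty$, so the minima over the compact simplex converge.

Put $\Omega'=\sqrt{K+1}\,\Omega$. The set

$$\Big\{\sum_k\lambda_kg_k:\ \lambda\ge0,\ \|\lambda\|_2\le1,\ g_k\in\mathcal A_k\Big\}$$

is compact and convex, with support function $\|\omega(Q)\|_2$. By the minimax theorem, it has an element with $\sum_k\lambda_kg_k(W_i)\ge\Omega'$ for every $i$.

Partition the arms into blocks $G$ of size two or three. On each block let $(c_k)_{k\in G}$ be $(1,-1)/\sqrt2$ or $(1,1,-2)/\sqrt6$, and let $\lambda_G=\max_{k\in G}\lambda_k$. For signs $\xi_G$ and $0<\tau\le1$, set

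$$m_k=\xi_G\,\tau\,\frac{\lambda_k}{\sqrt6\,\lambda_Gc_k}\,g_k\in\tau\mathcal A_k,$$

with $m_k=0$ if $\lambda_G=0$. Write $y_G(Q)=\sum_{k\in G}c_kQm_k$ and $\hat y_G=\sum_{k\in G}c_k\hat\theta_k$. The block contrasts are orthonormal and annihilate constants, so

$$(K+1)\mathcal L^2\ge\mathcal E^2:=\min_Q\sum_G\{\hat y_G-y_G(Q)\}^2.$$

Every $Q$ satisfies $\sum_G\lambda_G\xi_Gy_G(Q)\ge A:=\tau\Omega'/\sqrt6$. Since $\sum_G\lambda_G^2\le1$,

$$A\le\mathcal E+\sum_G\lambda_G\xi_G\hat y_G. \tag{A.2}$$

**Step 3. General classes.** Use one uniform sign for all blocks, and $\tau=1/(2\sqrt{K+1})$. The mean vector of the outcomes has norm at most $1/2$. The sum in (A.2) is therefore nonpositive with probability at least $\Phi(-1/2)>0.3$. This gives $R\ge\sqrt{0.3}\,\tau\Omega/\sqrt6\ge\Omega/(9\sqrt{K+1})$.

**Step 4. Classes closed under absolute values.** Replace $g_k$ by $|g_k|$. Use independent uniform signs and $\tau=1/(2\sqrt3)$. The mean vector of each block has norm at most $1/2$.

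Let $\pi_G$ be the smaller posterior probability of the two values of $\xi_G$. Then $1/\pi_G=1+e^{|\Lambda_G|}$, where $\Lambda_G$ is the log-likelihood ratio. The Gaussian moment formula gives $E[1/\pi_G]\le2+e$.

Now $\xi_Gy_G(Q)\ge0$ for every $Q$, so $E[\mathcal E^2\mid Y]\ge\sum_G\pi_G\hat y_G^2$. By Cauchy–Schwarz,

$$E\sum_G\lambda_G|\hat y_G|\le\sqrt{2+e}\,(E\mathcal E^2)^{1/2}.$$

Taking expectations in (A.2) yields $R\ge\Omega/\{2\sqrt{18}\,(1+\sqrt{2+e})\}\ge\Omega/27$. □

### A.2 Conventions and a block reduction

Below, $c$ and $C$ are positive constants. They may depend on fixed parameters but not on $n$ or $K_n$, and $N$ is large. We use two standard facts. First, $\|gh\|_\beta\le C\|g\|_\beta\|h\|_\beta$. Second, for $H\le1$, a sum of compactly supported functions $g_z(w/H-z)$ with boundedly overlapping supports has norm at most $CH^{-\beta}\max_z\|g_z\|_\beta$.

For $\beta<d/2$ and an integer $\kappa\ge1$, put $r_\kappa=N^{-\rho_\kappa}$ and $B_\kappa=N^{\rho_\kappa-\beta/d}$. Then $B_\kappa\to\infty$, $B_\kappa\le N^{1/2}$, and

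$$r_\kappa B_\kappa=N^{-\beta/d},\qquad NB_\kappa^{-d\kappa/\gamma}=r_\kappa^{-2}. \tag{A.3}$$

Given $\eta>0$, fix $K_0$ with $\rho_{\lceil K_0/2\rceil}<\beta/d+\eta$. Since $\eta$ is arbitrary, factors $N^{O(\eta)}$ are harmless.

For lower bounds, take $\lfloor(K+1)/(\kappa+1)\rfloor$ disjoint blocks $G$ of $\kappa+1$ arms. On each block use the contrast $\mathbf c=(\kappa,-1,\dots,-1)$, and set

$$m_k=\xi_Gg_k/c_k,\qquad\text{where }\sum_{k\in G}g_k\equiv\Delta.$$

The signs are independent and uniform, and leftover arms have $m_k=0$. For every distribution $Q$ on $[0,1]^d$,

$$\|\hat\theta-Qm\|_\circ^2\ge\frac{1}{(K+1)\|\mathbf c\|_2^2}\sum_G(\mathbf c^\top\hat\theta_G-\xi_G\Delta)^2. \tag{A.4}$$

So the risk is at least $c\Delta$ if, for half of the blocks, every test of $\xi_G$ has error probability bounded away from zero.

In particular, take $\kappa=1$, $g_k\equiv\Delta/2$ and $\Delta=N^{-1/2}$. At least half of the blocks have at most $6N$ observations. Both risks are therefore at least $cN^{-1/2}$. This proves the lower bounds for $\beta\ge d/2$.

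### A.3 Upper bounds in Theorems 6.1 and 6.2

It suffices to bound $E\Omega^2$, because $\bar R_n^2\le\sup E\Omega^2$.

**Step 1. Polynomial reproduction.** Let $\nu$ have density $\min_kf_k$. Partition $[0,1]^d$ into cells of side $H$, with $NH^d\asymp\log^2N$. Call a cell *rich* if its $\nu$-mass is at least $\underline fH^d/2$. Rich cells carry mass at least $\underline f/2$, so their number is of order $H^{-d}$.

Split each rich cell into $q^d$ subcubes, and retain those of mass at least $\underline f(H/q)^d/4$. They fill a fraction at least $\underline f/(4\bar f)$ of the cell.

The multivariate Remez inequality bounds the supremum of a polynomial on a cube by a multiple of its supremum on a measurable subset. The multiple depends only on the degree, the dimension and the volume fraction (Brudnyi and Ganzburg, 1973). Also, a polynomial $P$ of degree less than $\beta$ oscillates by at most $Cq^{-1}\sup_{\rm cell}|P|$ on a subcube. Hence, for a large fixed $q$, any choice of one point $x_j$ per retained subcube satisfies

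$$\sup_{\rm cell}|P|\le C\max_j|P(x_j)|.$$

Let $E_k$ be the event that arm $k$ has at least $cNH^d$ observations in every retained subcube and at most $CNH^d$ in every cell. Chernoff's bound gives $P(E_k^c)\le N^{-2}$.

On $E_k$, consider any linear functional on these polynomials that is bounded by $A\sup_{\rm cell}|P|$ for a rich cell. It is represented by weights on that cell's arm-$k$ observations with

$$\|a\|_1\le CA,\qquad\|a\|_2^2\le CA^2/(NH^d). \tag{A.5}$$

To see this, apply Hahn–Banach to one choice of points, and average over $\lfloor cNH^d\rfloor$ disjoint choices.

**Step 2. Any number of arms.** On $E_0$, let $Q$ be uniform on one sample point from each rich cell. Apply (A.5) to evaluation at those points and average over cells. Taylor's theorem and (A.1) give

$$\omega_k(Q)\le C(H^\beta+N^{-1/2})\quad\text{on }E_0\cap E_k.$$

Since $\omega_k\le1$ always, $E\Omega^2\le C(H^{2\beta}+N^{-1})$. This settles the cases $\beta\ge d/2$ and $K>K_0$.

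**Step 3. Boundedly many arms.** Let $\beta<d/2$ and $K\le K_0$. We extend the two-scale idea of Dobriban et al. (2026) from pairs to tuples. Subdivide the rich cells into small cubes of side $h\asymp N^{-1/d}B_K^{-1/\gamma}$.

Since $Nh^d\le1$, a small cube $I$ contains every arm with probability at least $c\{N\nu(I)\}^{K+1}$. By Jensen's inequality and (A.3), the expected number of such cubes is at least $cN(Nh^d)^K\asymp r_K^{-2}$.

Increasing functions of disjoint sets of multinomial counts are negatively associated, so Chernoff's bound applies to this number (Dubhashi and Ranjan, 1998). On $E_0$, each cell holds at most $C\log^2N$ such cubes. Thus, with probability $1-O(N^{-2})$, all $E_k$ hold and at least $cr_K^{-2}/\log^2N$ rich cells contain one.

In each of these cells choose one tuple $(w_0,\dots,w_K)$ from such a cube, with $w_k$ in arm $k$. Let $Q$ be uniform on the points $w_0$. Estimate $m_k(w_0)$ by the outcome at $w_k$, plus the correction given by (A.5) for the functional $P\mapsto P(w_0)-P(w_k)$.

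This functional is zero for $\beta\le1$ and has $A\le Ch/H$ otherwise. Expanding $m_k$ at $w_0$ bounds the bias by $Ch^\gamma H^{\beta-\gamma}\le Cr_K\log N$. After averaging over cells, the weights have Euclidean norm at most $Cr_K\log N$. Hence $E\Omega^2\le Cr_K^2\log^2N$. □

### A.4 Lower bound in Theorem 6.1

Let $\beta<d/2$ and $U=[-1,1]^d$. For finite sets $X_0,\dots,X_\kappa\subset U$, define the interpolation cost

$$\Gamma=\inf\Big\{\sum_k\|b_k\|_\beta:\ \sum_kb_k\equiv1\text{ on }U,\ \ b_k=0\text{ on }X_k\Big\}.$$

On configurations of distinct points, $\Gamma$ is upper semicontinuous, because small displacements can be corrected with bump functions. In particular it is measurable.

**Lemma A.1 (Interpolation at random points).** *Fix $\kappa$, $L$, $\eta>0$ and sizes $|X_k|$ with sum at most $L$. For large $B$, the configurations with $\Gamma>B$ have Lebesgue measure at most $CB^{-d\kappa/\gamma+\eta}$.*

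*Proof.* If some $X_k$ is empty, take $b_k=1$. So assume that all sets are nonempty and all points are distinct.

Suppose first that $\beta\le1$. Take a smooth partition of unity at scale $s$. If no support meets every $X_k$, assign each member of the partition to an absent arm. This gives $\Gamma\le Cs^{-\beta}$. The exceptional configurations have measure $O(s^{d\kappa})$, and we choose $s\asymp B^{-1/\beta}$.

Now let $\beta>1$, and put $t=3/B$.

*(i) A dual witness.* Consider the restrictions to $X_0$ of the sums $\sum_{k\ge1}b_k$, where $b_k=0$ on $X_k$ and $\sum_{k\ge1}\|b_k\|_\beta\le1/t$. They form a symmetric convex set. If it contains the constant one, then taking $b_0=1-\sum_{k\ge1}b_k$ gives $\Gamma\le1+2/t\le B$.

So if $\Gamma>B$, a nonzero functional $\ell=\sum_{x_i\in X_0}a_i\delta_{x_i}$ is at most $\ell(1)$ on this set. Normalize its dual Hölder norm to $\|\ell\|_*=1$. Then $\ell(1)\le1$, and

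$$|\ell(b)|\le t\|b\|_\beta\quad\text{whenever $b$ vanishes on some $X_k$ with $k\ge1$.} \tag{A.6}$$

*(ii) Rounding the witness.* Let $r_i$ be the distance from $x_i$ to the rest of $X_0$, capped at one, and put $M_i=r_i^{-\beta}$. Choose a bump $\psi_i$ of norm at most $CM_i$ that equals one at $x_i$ and zero on the rest of $X_0$. Then $|a_i|\le CM_i$. Applying (A.6) to $\psi_ib$ gives

$$|a_ib(x_i)|\le CM_it\|b\|_\beta. \tag{A.7}$$

Round $a_i$ to $a_i'$ with $|a_i'-a_i|\le c(t+|a_i|/M_i)$. A grid that is arithmetic for $|a|\le M_it$ and geometric beyond achieves this with $CM_i\log(1/t)$ points. For small $c$, the rounded functional $\ell'$ has $\|\ell'\|_*\ge1/2$. By (A.7), it satisfies (A.6) with $Ct$ in place of $t$.

Thus $\ell'$ belongs to a list that depends only on $X_0$ and has at most $C\log^L(1/t)\prod_iM_i$ members.

*(iii) A fixed witness.* Fix $X_0$ and a member $\ell'$ of the list with $\|\ell'\|_*\ge1/2$. Choose $g$ with $\|g\|_\beta\le1$ and $\ell'(g)\ge1/4$. If $\ell'$ is a witness, then for each $k\ge1$ and each coordinate $l\le d$,

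$$\Big|\ell'\Big(g(w)\prod_{y\in X_k}(w_l-y_l)\Big)\Big|\le Ct. \tag{A.8}$$

The expression inside the absolute value is affine in each of the variables $(y_l)_{y\in X_k}$. The coefficient of their product is $\pm\ell'(g)$.

For $0<p<1$ we have $\int_{-1}^1|Ay+A'|^{-p}dy\le C_p|A|^{-p}$. Integrate one variable at a time and apply Markov's inequality. This shows that (A.8) holds on a set of measure at most $C_pt^p$. The $d\kappa$ conditions involve disjoint sets of variables, so together they hold on a set of measure at most $Ct^{pd\kappa}$.

*(iv) Integration over $X_0$.* Almost everywhere, the nearest-neighbor graph of $X_0$ is a forest, and each edge is used by at most two points. Hence

$$\prod_iM_i\le\sum_{\text{forests }F}\ \prod_{e\in F}\min(1,|e|)^{-2\beta}.$$

Integrating leaf by leaf gives a finite value, because $2\beta<d$. The total measure is at most $Ct^{pd\kappa}\log^L(1/t)$. Take $p$ close to one. □

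**Completion of the proof.** Take $\kappa=\min(K,K_0)$, $B=B_\kappa$, $H\asymp N^{-(1+\eta)/d}$, $L>1+1/\eta$ and $\Delta=r_\kappa N^{-2\eta}$. Let $\psi(w/H-z)$, $z\in\mathbb Z^d$, be a smooth nonnegative partition of unity with $\psi$ supported inside $U$.

Fix a block and label its arms $0,\dots,\kappa$. Call the cube $H(z+U)$ *bad* if it holds more than $L$ observations of the block, or if their rescaled configuration has $\Gamma>B$. On a good cube choose interpolants $b^z$ of total norm at most $2B$. On a bad cube put $b^z=(1,0,\dots,0)$. Define

$$g_k(w)=\Delta\sum_z(\psi b_k^z)(w/H-z).$$

Then $\sum_kg_k\equiv\Delta$. By (A.3), $\|g_k\|_\beta\le C\Delta BH^{-\beta}\to0$.

At an observation of the block, $g_{D_i}(W_i)$ is zero unless $W_i$ lies in a bad cube, and it is at most $\Delta$ in absolute value. Let $V_G$ count the block's observations in bad cubes. The bound $f_k\le\bar f$ and Lemma A.1 give

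$$EV_G\le CH^{-d}\big(B^{-d\kappa/\gamma+\eta}+N^{-\eta L}\big).$$

By (A.3), $\Delta^2EV_G\le C(N^{-3\eta}B^\eta+\Delta^2)\to0$. With probability tending to one, at least half of the blocks therefore have an outcome mean vector of norm at most one. Now (A.4) gives $R(\mathbf X)\ge c\Delta$. □

### A.5 Lower bound in Theorem 6.2

Let $\beta<d/2$ and $\kappa=\min(K,K_0)$. Put $\kappa'=\kappa$ if $\beta\le2$ and $\kappa'=\lceil\kappa/2\rceil$ otherwise, and let $B=B_{\kappa'}$. Fix, in this order:

- an integer $L>\max(1+1/\eta,\ d/\beta)$;
- an even integer $v>\max\{L,\ d\kappa L/(\gamma\eta)\}$;
- a small $\alpha\in(0,1/4)$.

We use several known devices. These are gaps in the covariate support (Kennedy et al., 2024), fixed-order moment matching under rough designs (Aronow and Lopatto, 2026), priors obtained by duality (Lepski et al., 1999), and projective tensor norms (Varopoulos, 1967).

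**The support.** Choose an integer $1/s$ with $s^{-v\gamma}\asymp B$. The level-zero interval is $[\alpha,1-\alpha]$. To pass to the next level, cut each interval into $1/s$ equal pieces, and shrink each piece about its center by the factor $1-2\alpha$.

Products of $d$ level-$q$ intervals are *level-$q$ cubes*. They have side of order $s^q$ and are at least $cs^q$ apart. Let $S$ be the union of the level-$v$ cubes. Its volume is $|S|=(1-2\alpha)^{d(v+1)}$.

Let $\mu$ be the uniform distribution on $\mathcal X=\{0,\dots,\kappa\}\times S$. Let $V_0$ be the space of tuples $g=(g_0,\dots,g_\kappa)$ of functions on $[0,1]^d$ with $\sum_kg_k=0$, normed by $\max_k\|g_k\|_\beta$. Put $e=(1,0,\dots,0)$. For $x=((k_i,w_i))_{i\le J}\in\mathcal X^J$, write $g[x]=(g_{k_i}(w_i))_{i\le J}$.

A map $u$ from $\mathcal X^J$ to scalars or functions has *tensor norm* at most $A$ if

$$u(x)=\int u_\zeta\prod_{i\le J}\phi_{i,\zeta}(x_i)\,\sigma(d\zeta),\qquad\|u_\zeta\|\le1,\quad|\phi_{i,\zeta}|\le1,$$

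for a measure $\sigma$ of total mass at most $A$. This norm is subadditive, and it is submultiplicative up to a constant.

**Lemma A.2 (Interpolants of small tensor norm).** *For each $J\le L$, there are a set $\mathcal B_J\subset\mathcal X^J$ and a map $u:\mathcal X^J\to V_0$ of tensor norm at most $CB$ such that*

$$u(x)[x]=1\{x\notin\mathcal B_J\}\,e[x],\qquad\mu^J(\mathcal B_J)\le\pi:=CB^{-d\kappa'/\gamma+\eta}.$$

*Proof.* We use three building blocks.

(a) Give the level-$q$ intervals independent random signs. The indicator that $w_{il}$ and $w_{jl}$ share such an interval is the expected product of their signs, so it has tensor norm at most one. Call the collection of all these indicators, together with the arm labels, the *pattern* of $x$. There are boundedly many patterns, and the indicator of each has bounded tensor norm. We may therefore define $u$ separately on each pattern.

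(b) Suppose $w_i$ and $w_j$ lie in different level-$q$ cubes. Choose a coordinate $l$ in which their intervals differ, and put

$$\ell_{ij}(w)=\frac{w_l-w_{jl}}{w_{il}-w_{jl}}.$$

Let $\chi$ be smooth, zero near the origin and one outside $[-1,1]$. The function $\chi(y)/y$ and its derivative are square integrable, so its Fourier transform is integrable. By rescaling and Fourier inversion, $1/(w_{il}-w_{jl})$ agrees on the pattern with a function of tensor norm at most $Cs^{-q}$.

(c) For each level-$q$ cube $I$, take a bump $\psi_I$ that equals one on $I$ and zero on $S\setminus I$. Use translates of a single bump at scale $s^q$, with disjoint supports. If $I(j)$ is the cube containing $w_j$ and the $\xi_I$ are independent signs, then

$$\psi_{I(j)}=E\Big[\xi_{I(j)}\sum_I\xi_I\psi_I\Big].$$

So $\psi_{I(j)}$ has tensor norm at most $Cs^{-q\beta}$. Measure $w_l$ and $w_{jl}$ from the center of the cube and argue in the same way. This shows that $\psi_{I(j)}(w)(w_l-w_{jl})$ has tensor norm at most $Cs^{q-q\beta}$.

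Let $n_{ij}\le v$ be the last level at which $w_i$ and $w_j$ share a cube. Given $w_i$, these variables are independent across $j$, and $P(n_{ij}\ge q)=s^{dq}$ for $q\le v$. Hence

$$P\Big(\sum_{j\ne i}n_{ij}\ge A\Big)\le Cs^{dA}. \tag{A.9}$$

In each case below, $\mathcal B_J$ is a union of patterns, and we set $u=0$ on it.

*Case $\beta\le1$.* Let $\mathcal B_J$ be the event that some level-$v$ cube contains every arm. It has probability $O(s^{dv\kappa})$. Off this event, let $b^I$ be the unit vector of an arm absent from $I$, for each occupied level-$v$ cube $I$. Set

$$u=\sum_I\psi_I\,(e-b^I). \tag{A.10}$$

This has the required values, and its tensor norm is at most $Cs^{-v\beta}\le CB$.

*Case $1<\beta\le2$.* A point is a *singleton* of a cube if it is the only point of its arm there. Call a cube $I$ of level $q\le v/2$ *solvable* in either of two situations.

1. Some arm is absent from $I$. Let $b^I$ be its unit vector.
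2. Two singletons $i,j$ of $I$ lie in different level-$(v-q)$ cubes. Let $b^I_{k_j}=\ell_{ij}$ and $b^I_{k_i}=1-\ell_{ij}$, with the other components zero.

In both situations the components of $b^I$ sum to one, and $b^I_k$ vanishes at the arm-$k$ points of $I$.

Let $\mathcal B_J$ be the event that some point lies in no solvable cube. Off this event, use (A.10) with the maximal occupied solvable cubes. A term of the first kind has tensor norm at most $Cs^{-q\beta}$. A term of the second kind adds at most $Cs^{q-q\beta}s^{-(v-q)}$. Both are at most $Cs^{-v}\le CB$, because $\beta\le2$ and $q\le v/2$.

On $\mathcal B_J$ there is a chain $I_0\supset\dots\supset I_{v/2}$ of unsolvable cubes. The last one contains every arm. So the singleton sets $\Sigma_q$ of the $I_q$ lie in $I_{v/2}$ and increase with $q$. Choose a point $i$ of $I_{v/2}$ that belongs to every nonempty $\Sigma_q$. Let $J_q$ count the points in its level-$q$ cube.

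Every arm without a singleton has at least two points in $I_q$, so $|\Sigma_q|\ge2(\kappa+1)-J_q$. Because $I_q$ is unsolvable, $\Sigma_q$ lies in a single level-$(v-q)$ cube. Therefore

$$J_q+J_{v-q}\ge2(\kappa+1)\qquad(0\le q\le v/2).$$

Summing gives $\sum_{j\ne i}n_{ij}=\sum_{q=1}^v(J_q-1)\ge\kappa v-L$. By (A.9), $\mu^J(\mathcal B_J)\le Cs^{d(\kappa v-L)}$.

*Case $\beta>2$.* Form $\kappa'$ disjoint pairs of arms. Call a pair $(k,k')$ *usable* if $\sum_{j\ne i}n_{ij}\le v-L$ for every point $i$ of arm $k$. Here and in the next display, $j$ ranges over the points of those two arms. For a usable pair set

$$b_{k'}=\sum_{i:k_i=k}\ \prod_{j\ne i}\ell_{ij},\qquad b_k=1-b_{k'},\qquad u=e-b,$$

with the other components of $b$ zero. Then $b_{k'}$ is one on arm $k$ and zero on arm $k'$. Each product has tensor norm at most $Cs^{-\sum_j(n_{ij}+1)}\le Cs^{-v}$.

Let $\mathcal B_J$ be the event that no pair is usable. Given the labels, the pairs are independent. So (A.9) gives $\mu^J(\mathcal B_J)\le Cs^{d\kappa'(v-L)}$.

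In all three cases the probability is at most $Cs^{d\kappa'(v-L)}$, which is at most $\pi$ by the choice of $v$. □

**The experiment in one cell.** Fix $\lambda,\delta,t\in(0,1)$. Call $(f,g)$ *admissible* if $f:\mathcal X\to[1-\alpha,1+\alpha]$ and $g=g^0+te$, with $g^0$ in the unit ball of $V_0$. Let $P_{f,g}$ be the law of a Poisson process with intensity $\lambda f\,d\mu$, in which the point $(k,w)$ carries an independent $N(\delta g_k(w),1)$ outcome.

**Lemma A.3 (Indistinguishable mixtures).** *If $tB$ is below a sufficiently small constant, there is a finitely supported prior on admissible pairs whose mixtures $P_\pm=E\,P_{f,\pm g}$ have squared Hellinger distance at most*

$$C(\delta^2t^2\pi+\lambda^L+\delta^L).$$

*Proof.* Let $P_0=P_{1,0}$. On a configuration with $J$ points, the likelihood ratio $dP_{f,g}/dP_0$ equals

$$\exp\Big\{-\lambda\int(f-1)\,d\mu\Big\}\prod_if(x_i)\sum_{r\ge0}\frac{\delta^r}{r!}\big\langle g[x]^{\otimes r},\mathrm{He}_r(Y)\big\rangle,$$

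where $\mathrm{He}_r$ is the Hermite tensor of order $r$. Define $\Psi(f,g)\in L_2(P_0)$ by dropping the exponential factor and keeping only $J\le L$ and odd $r\le L$. Let $\mathsf d$ be the distance from zero to the convex hull of the admissible $\Psi(f,g)$. We claim that

$$\mathsf d\le Ct\delta\sqrt\pi. \tag{A.11}$$

*(i) Separation.* Suppose $\mathsf d>0$. Then some unit vector $T\in L_2(P_0)$ satisfies $F(f,g):=\langle T,\Psi(f,g)\rangle\ge\mathsf d$ for all admissible pairs. The function $F$ extends to a polynomial in $(f,g)$ that is odd in $g$. It is the sum of the diagonals of the multilinear forms

$$A_{J,r}(\phi_1,\dots,\phi_J;g^1,\dots,g^r)=\int\big\langle T_{J,r}(x),\,g^1[x]\otimes\dots\otimes g^r[x]\big\rangle\prod_i\phi_i(x_i)\,d\mu^J,$$

where $T_{J,r}(x)=P_0(J\text{ points})\,\delta^rE_0[T\,\mathrm{He}_r(Y)\mid x]/r!$. By Cauchy–Schwarz, $T_{J,r}$ has $L_2(\mu^J)$ norm at most $C\delta$. Each form is symmetric in the $\phi$'s and, separately, in the $g$'s.

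Let $M_j$ be the supremum of $|A_{J,r}|$ over all $J$ and $r$, all $|\phi_i|\le1$, and all arguments with $j$ of the $g$'s equal to $e$ and the rest in the unit ball of $V_0$. An empty supremum is zero. Put $Z=\sum_{j=1}^Lt^jM_j<\infty$.

*(ii) Bounding $M_0$.* For $|f-1|\le\alpha$ and $g^0$ in the unit ball of $V_0$, multilinearity gives

$$|F(f,g^0\pm te)-F(f,g^0)|\le CZ.$$

Separation and oddness give $F(f,g^0+te)\ge\mathsf d$ and $F(f,g^0-te)\le-\mathsf d$. Hence $\mathsf d\le CZ$ and $|F(f,g^0)|\le CZ$.

The degree of $F$ is at most $2L$. Extrapolating along lines through $(1,0)$ therefore extends the last bound, with a larger constant, to $\|f\|_\infty\le L$ and $\|g^0\|\le L$. The coefficient of $\prod_iy_i\prod_lz_l$ in $F(\sum_iy_i\phi_i,\sum_lz_lg^l)$ is $J!\,r!\,A_{J,r}$. It follows that $M_0\le CZ$.

*(iii) Bounding $M_j$.* Lemma A.2 gives $e[x]=u(x)[x]+1\{x\in\mathcal B_J\}e[x]$. Substitute this in one argument of $A_{J,r}$. Use the tensor representation for the first term and Cauchy–Schwarz for the second. The result is

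$$M_j\le CB\,M_{j-1}+C\delta\sqrt\pi.$$

Multiply by $t^j$, sum over $j$ and apply (ii). This gives $Z\le CtBZ+Ct\delta\sqrt\pi$, which proves (A.11) when $tB$ is small.

*(iv) The prior.* Choose a finite convex combination of the $\Psi(f,g)$ with norm at most $\mathsf d+\delta^L$. Multiply its weights by $\exp\{\lambda\int(f-1)d\mu\}$ and renormalize. The normalizing constant is bounded above and below.

Let $p_\pm=dP_\pm/dP_0$ for this prior. Even Hermite terms cancel in $p_+-p_-$, and terms with $r>L$ contribute $O(\delta^L)$. So

$$\|(p_+-p_-)1\{J\le L\}\|_{L_2(P_0)}\le C(\mathsf d+\delta^L).$$

On the event $\{J\le L,\ \max_i|Y_i|\le1/\delta\}$, both densities are bounded below. Its complement has probability at most $C(\lambda^L+\delta^L)$ under $P_\pm$. The Hellinger bound follows. □

**Completion of the proof.** Partition $[0,1]^d$ into cells of side $H\asymp N^{-(1+\eta)/d}$, each containing a rescaled copy of $S$. Set

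$$\lambda=2N(\kappa+1)H^d,\qquad\delta=cH^\beta,\qquad t=N^{-2\eta}/B.$$

For each block and each cell $z$, draw $(f^z,g^{0,z}+te)$ independently from the prior of Lemma A.3. Let $\psi$ be a smooth bump supported inside $(0,1)^d$ and equal to one on $[\alpha,1-\alpha]^d$. In the block reduction take

$$g_k(w)=\delta\Big\{te_k+\sum_z(\psi g_k^{0,z})(w/H-z)\Big\},$$

where $e_k$ is the $k$th entry of $e$. For small $c$, $\|g_k\|_\beta\le1$. Also $\sum_kg_k\equiv\Delta:=\delta t\ge cr_{\kappa'}N^{-3\eta}$.

Give each arm the Poisson intensity $2Nf^z/|S|$ on the copy of $S$ in cell $z$, with $f^z=1$ for leftover arms. The total mass lies between $2n(1-\alpha)$ and $2n(1+\alpha)$. After normalization, the design density satisfies, on its support,

$$\frac{1-\alpha}{1+\alpha}\le|S|\,f_k(w)\le\frac{1+\alpha}{1-\alpha}.$$

For small $\alpha$, Assumption 2.3 holds and the propensities are as close to uniform as required.

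Dividing a Gaussian mean by $c_k$, with $|c_k|\ge1$, cannot add information. Blocks are independent, and cells are independent given the signs. By Lemma A.3 and (A.3), the squared Hellinger distance between the laws under $\xi_G=1$ and $\xi_G=-1$ is at most

$$CH^{-d}(\delta^2t^2\pi+\lambda^L+\delta^L)\le CN^{-3\eta}B^\eta+o(1)\to0.$$

Every test of $\xi_G$ in the Poisson experiment thus errs with probability at least $1/2-o(1)$.

The process has at least $n$ points with probability tending to one, uniformly over the prior. Given the parameters, a random subsample of size $n$ is i.i.d. from the normalized law. The testing bound therefore holds with $n$ observations, and (A.4) gives $\bar R_n\ge c\Delta$. □

### A.6 Proofs of Corollaries 6.3 and 6.4

**Corollary 6.3.** The upper bounds follow from $|c^\top\hat\theta-\theta|\le\|c\|_2\sqrt{K+1}\,\mathcal L$. For the lower bounds, rescale $c$ so that $\min_k|c_k|\ge1$, and use it as the contrast of a single block with $\kappa=K$. All the constructions above then lie in the submodel. □

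**Corollary 6.4.** Let $b\asymp n^{-1/\max(2\beta+1,d+1)}$, with $1/b$ an integer.

For the upper bound, repeat Steps 1 and 2 of Appendix A.3 in dimension $d+1$, with $H\asymp b\log n$. Use products of dose intervals with covariate cells that are rich for $f_*$. Each retained subcube has expected count of order $nH^{d+1}\gtrsim\log^2n$. Let $Q$ be uniform on one sample point $w$ per rich covariate cell. At each dose $a$, reproduce evaluation at the points $(a,w)$ and average. The mean squared error is at most $C\{H^{2\beta}+(nH)^{-1}\}=b^{2\beta}n^{o(1)}$.

For the lower bounds, treat the $1/b$ dose bins as arms. Then $K\to\infty$, $N=nb$ and $N^{-\min(1/2,\beta/d)}\asymp b^\beta$. The binned design satisfies Assumption 2.3. For the unconditional bound, take doses uniform within bins.

Let $\chi$ be a smooth bump supported inside $(0,1)$, with $0\le\chi\le1$ and $\int\chi>0$. Given the discrete constructions $m_k$, put

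$$m(a,w)=c\sum_k\chi(a/b-k)\,m_k(w).$$

If $\beta\ge d/2$, the $m_k$ are constants of size $O(b^\beta)$. Otherwise, rescaled at a scale $H\le b$, they have local Hölder norm $O(H^\beta)$. In both cases $\|m\|_\beta\le1$ for small $c$.

The new outcomes can be simulated from the discrete ones by multiplying by $c\chi$ and adding independent Gaussian noise. By Jensen's inequality, the loss of an estimated curve is at least the discrete loss of its bin averages for the target $c(\int\chi)(m_k)_k$. The lower bounds of Theorems 6.1 and 6.2 now give $b^\beta n^{-o(1)}$. □
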